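\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\I}{\mathcal{I}}

\title{Extremum Seeking Control with Vanishing Oscillations and an Assignable Asymptotic Rate for Smooth, Exponentially Stable Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present two extremum seeking control (ESC) schemes for unknown, infinitely differentiable, multi-input nonlinear plants with locally exponentially stable equilibria and a nondegenerate steady-state maximum. Each uses a periodic excitation of arbitrary fixed frequency, whose amplitude is adapted from a gradient estimate. With exact measurements, both converge exponentially to the extremum itself. This requires a small initial amplitude, an initial state near equilibrium, and an initial estimate in a compact superlevel component with no other critical point. In the first scheme, after a finite transient, the reference converges at any rate chosen by the designer, even one above the decay rate of the plant. Neither that decay rate nor the order of the plant is used by the controller. The second scheme uses sinusoids and requires slow adaptation and a bound on the order. For $n$ states and $d$ inputs it needs $nd$ frequencies, and we show that fewer do not determine the gradient from the first-order periodic response. Small bounded measurement errors are handled by a floor on the amplitude, at the price of a residual error.
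\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) tunes the reference of a stabilized plant, from output measurements alone, so that the steady-state output becomes as large as possible. The classical scheme adds a sinusoid to the reference and demodulates the output to estimate the gradient of the reference-to-output equilibrium map. Its local stability was proved by Krstic and Wang \cite{KW}, and its non-local stability by Tan et al.\ \cite{TNM}. In both analyses the sinusoid is slow compared with the plant, and the loop ends up oscillating near the extremum.

Several schemes reduce this oscillation by shrinking the excitation. Tan et al.\ \cite{TNMA} let the amplitude decay autonomously, Moase et al.\ \cite{MMB} schedule it with derivative estimates, and Wang et al.\ \cite{WCM} drive it with the output. Atta and Guay \cite{AG} pointed out that the last scheme can stop away from the extremum. Bhattacharjee and Subbarao \cite{BS} proposed laws of the form $\dot a=-\lambda g(a)\exp(-\gamma|\text{gradient measure}|)$ for single-input plants. Their Theorems 1 and 2 give local practical convergence: for each $\rho>0$, a sufficiently small frequency and suitable gains make the errors decay up to an offset $\rho$, while $a\to0$. Their Theorem 1 also assumes that a Kalman filter estimates the gradient magnitude accurately. These are the results that we improve.

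\medskip\noindent\textbf{Motivation:} One would like to have $\rho=0$, an exponential rate, and no time-scale separation between plant and excitation. Parts of this are known. Haring and Johansen \cite{HJ} obtain exact global asymptotic convergence for general plants, under global hypotheses, by letting the frequencies decay along with the amplitudes. For static maps, Abdelgalil and Taha \cite{AT} obtain exact convergence, and Yilmaz et al.\ \cite{YDK} obtain exact exponential and prescribed-time convergence. Their approach extends to static maps with delays or diffusion (Yilmaz et al.\ \cite{YDKpde}, Jbara et al.\ \cite{JFY}). Exact exponential convergence is also asserted for general plants with slow excitation in \cite[Theorem 3]{YDK}, but Section \ref{sec:ex} gives a counterexample to that assertion. Fast excitation has been analyzed for Wiener--Hammerstein and Wiener plants, with practical convergence (Moase and Manzie \cite{MM}, Palacios Roman et al.\ \cite{PR}).

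The methods closest to ours extract steady-state information from transients. Bamberger and Isermann \cite{BI} and Garcia and Morari \cite{GM} optimize with an identified dynamic model. Van Keulen et al.\ \cite{vK} read the gradient from a transfer function fitted to a multisine response, and Gao and Engell \cite{GE} predict steady states from transient data. To turn such ideas into an exact convergence theorem, one must control the estimation error although the plant is nonlinear, its linearization may lose minimality at the extremum, and its free response may be far larger than the excitation.

\medskip\noindent\textbf{Contribution:} We provide such error bounds under the three plant assumptions of \cite{BS}, with any number of inputs and no assumption on the estimator. For small initial amplitudes, initial states near equilibrium, and initial estimates in the sets described in Section \ref{sec:pre}, we obtain two schemes with $\rho=0$ under exact measurements, at every fixed frequency. In scheme-1 the asymptotic rate of the reference is a free design parameter (Theorem \ref{th1}). It is not limited by the speed of the plant or by the number of inputs. We know of no earlier result of this kind for general smooth plants. Scheme-2 keeps a sinusoidal excitation and a normalized form of the amplitude law of \cite{BS}. It converges exponentially if its adaptation is slow and a bound on the plant order is known (Theorem \ref{th2}). Theorem \ref{th3} shows that its number of frequencies is the least from which the first-order response determines the gradient.

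\medskip\noindent\textbf{Organization:} Section \ref{sec:pre} sets up the problem and the estimator. The schemes and theorems are in Section \ref{sec:main}, followed by two examples in Section \ref{sec:ex} and conclusions in Section \ref{sec:con}. The Appendix contains the proofs.

\section{Preliminaries and problem formulation}\label{sec:pre}

We follow the setting of \cite{KW,BS}, with a vector reference. The plant $\dot x=f(x,u)$, $y=h(x)$, $x\in\R^n$, is controlled by a feedback $u=\alpha(x,\theta)$ with $\theta\in\R^d$. Thus
\begin{equation}\label{plant}
\dot x=F(x,\theta):=f(x,\alpha(x,\theta)),\qquad y=h(x).
\end{equation}
The maps $f,\alpha,h$ are smooth, which means $C^\infty$. The ESC scheme sees only $y_m=y+v$, where $v$ is a measurable error.

\begin{assum}\label{A1}
For some smooth $l:\R^d\to\R^n$, the equation $F(x,\theta)=0$ is equivalent to $x=l(\theta)$.
\end{assum}

\begin{assum}\label{A2}
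There are $K_0,\sigma,r_0>0$ such that, for every constant $\theta$, the solutions with $|x(0)-l(\theta)|\le r_0$ satisfy $|x(t)-l(\theta)|\le K_0e^{-\sigma t}|x(0)-l(\theta)|$ for $t\ge0$.
\end{assum}

\begin{assum}\label{A3}
The objective function $J=h\circ l$ has a point $\ts$ at which $\nabla J(\ts)=0$ and $\nabla^2J(\ts)$ is negative definite.
\end{assum}

Put $V=J(\ts)-J$. We call a nonempty compact set $\Theta\subset\R^d$ \emph{admissible} if there is $V_0>0$ with the following properties. The connected component $\Omega$ of $\{V\le V_0\}$ containing $\ts$ is compact, $\ts$ is the only critical point of $J$ in $\Omega$, and $\Theta\subset\Omega\cap\{V<V_0\}$. Small closed balls about $\ts$ are admissible by Assumption \ref{A3}, so this notion imposes nothing further on the plant. If $V$ is radially unbounded and has no other critical point, every nonempty compact set is admissible.

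Both schemes use the following estimator. Its data are a tolerance $\varepsilon>0$ and square integrable signals $Y:[0,L]\to\R$ and $U:[0,L]\to\R^d$. With $D=d/dt$, it fits the model
\[
\hat Q(D)Y=\hat P(D)^{\top}U+\hat\beta,\qquad
\hat Q(s)=\sum_{i=0}^m q_is^i,\quad q_0=1,\qquad
\hat P(s)=\sum_{i=0}^{m-1}b_is^i,
\]
where $b_i\in\R^d$ and $\hat\beta\in\R$. The data are not differentiated. Let $\I$ denote integration from $0$, and let $\Pi_m$ be the orthogonal projection of $L^2(0,L)$ onto the complement of the polynomials of degree less than $m$. Define
\begin{align}
\mathcal{E}&=\Pi_m\Big[\sum_{i=0}^m q_i\I^{m-i}Y-\sum_{i=0}^{m-1}b_i^{\top}\I^{m-i}U-\hat\beta\,\I^m1\Big],\label{res}\\
\Phi&=\|\mathcal{E}\|_{L^2}^2+\varepsilon^2\Big(m+\sum_{i=1}^m q_i^2+\sum_{i=0}^{m-1}|b_i|^2\Big).\label{cost}
\end{align}
For fixed $m$, this is a strictly convex quadratic function of the coefficients, because $\Pi_m\I^m1\ne0$. The \emph{estimator of order $N$} minimizes $\Phi$ with $m=N$. The \emph{free-order estimator} also minimizes over $m\ge1$ and takes the least optimal $m$. This search is finite, since it can stop when $\varepsilon^2m$ exceeds the best cost found.

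Integral models of this type go back to Diamessis \cite{Dia}, and the penalty is a ridge penalty with an order term. Recovering a limit from a sum of exponentials is the idea behind the transformation of Shanks \cite{Sh}. The normalization $\hat Q(0)=1$ is essential here. It makes $\hat\beta$ (when $U=0$) or $b_0$ (when $U$ is rich) accurate even if the other coefficients cannot be identified.

\section{Main results}\label{sec:main}

Fix $\omega,k,\lambda>0$, and let $T=2\pi/\omega$ and $t_j=jT$. In both schemes the reference is
\begin{equation}\label{ref}
\theta(t)=\hth(t)+a(t)\,p(\omega t),
\end{equation}
where $p$ is a fixed $2\pi$-periodic waveform. We write $\hth_j=\hth(t_j)$ and $a_j=a(t_j)$. The amplitude decreases from $a_0$ towards a floor $a_\infty\in[0,a_0)$. With exact measurements one takes $a_\infty=0$.

\begin{itemize}
\item \textbf{Scheme-1.} Let $p_1,\dots,p_S$, with $S=(d+1)(d+2)/2$, consist of the origin, the coordinate unit vectors, their negatives, and the sums of two distinct coordinate unit vectors. Values at these points determine a unique polynomial of degree at most two. The waveform $p$ takes these values in turn on $S$ equal subintervals of $[0,2\pi)$, and $\hth$ and $a$ are constant on $[t_j,t_{j+1})$.

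On the $i$th subinterval of this period, apply the free-order estimator with $Y=y_m$, $U=0$ and $\varepsilon=a_j^3$, and call the resulting constant $\hat\beta_i$. Let $g_j$ and $H_j$ be the gradient and Hessian at $0$ of the quadratic with values $\hat\beta_i$ at $a_jp_i$. Let $w_j$ be any maximizer of $M_j(w)=g_j^{\top}w+\frac12w^{\top}H_jw$ over $|w|\le ka_j$. Set
\begin{equation}\label{law1}
\hth_{j+1}=\hth_j+w_j,\qquad
a_{j+1}=\begin{cases}a_j,&|w_j|=ka_j,\\ a_\infty+e^{-\lambda T}(a_j-a_\infty),&|w_j|<ka_j.\end{cases}
\end{equation}

\item \textbf{Scheme-2.} Fix $\gamma>0$ and an integer $N\ge1$. Let $p$ be an $\R^d$-valued trigonometric polynomial with zero mean. At $t_j$, $j\ge1$, apply the estimator of order $N$ on $[t_{j-1},t_j]$ with $Y=y_m/a_j$, $U=(\theta-\hth_j)/a_j$ and $\varepsilon=a_j$. Put $g_j=b_0$ and $\zeta_j=g_j/a_j$, and let $\zeta_0=0$. The signals $\hth$ and $a$ are continuous, and on $[t_j,t_{j+1})$ they obey
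\begin{equation}\label{law2}
\dot{\hth}=ka\,\frac{\zeta_j}{1+|\zeta_j|},\qquad
\dot a=-\lambda(a-a_\infty)\exp(-\gamma|\zeta_j|).
\end{equation}
\end{itemize}

We call a zero-mean trigonometric polynomial $p$ \emph{$N$-rich} if $R(D)^{\top}p\not\equiv0$ for every nonzero polynomial $R$ of degree at most $2N-1$ with coefficients in $\R^d$. These polynomials form a space of dimension $2Nd$, so an $N$-rich waveform has at least $Nd$ frequencies. This number is attained by taking the $i$th component of $p(\tau)$ to be $\sum_{r=1}^N\sin\big(((i-1)N+r)\tau\big)$. Indeed, $R(D)^{\top}p\equiv0$ then gives each component of $R$ at least $2N$ roots. For $d=1$, the same argument shows that any $N$ frequencies suffice.

\begin{remark}
Scheme-1 follows the sampled-data approach of Teel and Popovic \cite{TP}, but it does not wait for the plant to settle. Its update of $\hth$ is a standard interpolation-based trust-region step (Conn et al.\ \cite{CSV}). The amplitude law in \eqref{law2} is that of \cite{BS}, with the gradient measure divided by the amplitude. Both laws produce the two-phase decay sought in \cite[Remark 2]{BS}.
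\end{remark}

We measure the error by
\[
E(t)=|x(t)-l(\ts)|+|\hth(t)-\ts|+a(t),\qquad E_0=E(0),
\]
and consider initial data satisfying
\begin{equation}\label{init}
\hth(0)\in\Theta,\qquad |x(0)-l(\hth(0))|\le\Delta,\qquad 0\le a_\infty<a_0\le\bar a .
\end{equation}
We write $z_+=\max\{z,0\}$.

\begin{theorem}\label{th1}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\Theta$ be admissible. For all $\omega,k,\lambda>0$ and $\mu\in(0,\sigma)$ there are $\bar a,\Delta,C,\nu>0$ with the following property. If \eqref{init} holds and $|v(t)|\le a(t)^3$, then the solution of \eqref{plant} under scheme-1 exists for all $t\ge0$, and there is a time $t_*\le C(E_0/a_0)^\nu$ such that
\begin{equation}\label{T1a}
E(t)\le CE_0\,e^{-\min\{\lambda,\mu\}(t-t_*)_+}+Ca_\infty\qquad(t\ge0).
\end{equation}
Moreover, for $t\ge t_*$,
\begin{equation}\label{T1b}
a(t)\le a_\infty+a_0e^{-\lambda(t-t_*)},\qquad
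|\theta(t)-\ts|\le Ca(t),\qquad
|\hth(t)-\ts|\le Ca(t)^2 .
\end{equation}
In particular, if $v=0$ and $a_\infty=0$, then $\theta\to\ts$ at rate $\lambda$ and $\hth\to\ts$ at rate $2\lambda$.
\end{theorem}
\begin{proof}
See Appendices \ref{app:common} and \ref{app:1}.
\end{proof}

\begin{theorem}\label{th2}
Let $p$ be $N$-rich. There is $\kappa>0$, depending only on $p$ and $N$, with the following property. Let Assumptions \ref{A1}--\ref{A3} hold with $n\le N$, and let $\Theta$ be admissible. For all $\omega,\gamma,k,\lambda>0$ with $k+\lambda\le\kappa\omega$ and $\lambda<\sigma$, there are $\bar a,\Delta,C,\nu,\lambda_0>0$ such that, if \eqref{init} holds and $|v(t)|\le a(t)^2$, then the solution of \eqref{plant} under scheme-2 exists for all $t\ge0$ and
\begin{equation}\label{T2}
E(t)\le CE_0\,e^{-\lambda_0(t-t_*)_+}+Ca_\infty\qquad(t\ge0)
\end{equation}
for some $t_*\le C(E_0/a_0)^\nu$.
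\end{theorem}
\begin{proof}
See Appendices \ref{app:common} and \ref{app:2}.
\end{proof}

The proof shows that $|g_j-\nabla J(\hth_j)|\le Ca_j$ after a start-up period. Thus the accuracy of the gradient estimate, which is Assumption 4 in \cite{BS}, becomes a conclusion. Richness is necessary for this conclusion.

\begin{theorem}\label{th3}
Let $\omega>0$, and let $p\not\equiv0$ be a zero-mean trigonometric polynomial that is not $n$-rich, for instance one with fewer than $nd$ frequencies. There are two plants of order $n$ satisfying Assumptions \ref{A1}--\ref{A3}, with strictly concave quadratic objective functions and $\nabla J_1(0)\ne\nabla J_2(0)$, whose periodic responses to $\theta=ap(\omega t)$ satisfy $|y_1(t)-y_2(t)|\le a^2$ for all $t$ and all $a>0$. If $d=1$, one can arrange that $0$ maximizes $J_1$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:3}.
\end{proof}

Hence, under the errors allowed in Theorem \ref{th2}, no estimate formed from these responses converges to the true gradient for both plants as $a\to0$. This statement concerns estimation at a fixed $\hth$. It does not exclude schemes that gain information by moving $\hth$.

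\begin{remark}
Take $v=0$ and $a_\infty=0$. For a fixed $a_0$, the time $t_*$ is bounded over the initial states in \eqref{init}. So \eqref{T1a} and \eqref{T2} are exponential estimates with no offset, and $y$ and $u$ converge exponentially to their optimal values. For $\lambda\ge\sigma$, the state rate in \eqref{T1a} can be any $\mu<\sigma$. No controller can guarantee a state rate above $\sigma$, because the plant may contain a decoupled mode $\dot x_n=-\sigma x_n$. By \eqref{T1b}, the reference is subject to no such limit.
\end{remark}

\begin{remark}
When $\lambda>\sigma$, the free response of the plant can be much larger than the excitation. For every $K$, however, a free response of size $r$ agrees up to $O(r^K)$ with a solution of a linear differential equation. The free-order estimator exploits this without knowing $K$. If the plant is only of class $C^K$ with $K\ge3$, the same proof gives Theorem \ref{th1} for $\lambda<K\sigma/3$: take $\delta=3/K$ and $\mu$ close to $\sigma$ in the Appendix.
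\end{remark}

\begin{remark}
The constants depend on the plant and on the design parameters. A large $\lambda$ or $\omega$ may force a very small $\bar a$ and a long transient $t_*$. Thus Theorem \ref{th1} assigns the asymptotic rate, and it does not assign the settling time. If $|v|\le\bar v<a_0^3$, then the floor $a_\infty=\bar v^{1/3}$ in scheme-1 gives $\limsup_{t\to\infty}|\hth(t)-\ts|\le C\bar v^{2/3}$.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

Both examples are analytical.

\medskip\noindent\textbf{Example-1:} The first example of \cite{BS} has the closed-loop dynamics $\dot x_1=-x_1+x_2$, $\dot x_2=-x_1-3x_2+\theta$ and the output $y=J(x_1+3x_2)$, where
\[
J(\theta)=-\theta^4+\tfrac{8}{15}\theta^3+\tfrac56\theta^2+10 .
\]
The global maximizer is $\ts\approx0.876$. Every nonempty compact subset of $\{\theta>0:J(\theta)>10\}\approx(0,1.218)$ is admissible. Both poles are at $-2$, yet with exact measurements and a small $a_0$, scheme-1 makes $\theta$ converge at any chosen rate. Theorem \ref{th2} applies with $N=2$ and $p(\tau)=\sin\tau+\sin2\tau$.

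\medskip\noindent\textbf{Example-2:} Consider
\begin{equation}\label{ex2}
\dot x_1=-x_1+\theta,\qquad \dot x_2=-x_2+x_1,\qquad y=x_1-x_2-x_2^2 .
\end{equation}
Assumptions \ref{A1}--\ref{A3} hold with $J(\theta)=-\theta^2$, so Theorems \ref{th1} and \ref{th2} apply on every compact $\Theta$. The transfer function at the extremum is $s/(s+1)^2$, which vanishes only at zero frequency. The unbiased scheme of Yilmaz et al.\ \cite{YDK} uses $\theta=\hth+a\sin\omega t$ with $a=a_0e^{-\lambda t}$ and
\begin{equation}\label{ues}
\dot{\hth}=k\xi,\qquad
\dot\xi=-\omega_l\xi+\frac{2\omega_l}{a}(y-\eta)\sin\omega t,\qquad
\dot\eta=\omega_h(y-\eta).
\end{equation}
Theorem 3 of the arXiv version of \cite{YDK} asserts that, for suitable small parameters, all solutions starting in an open ball converge. This fails for \eqref{ex2}.

\begin{proposition}\label{prop:ues}
For all positive $a_0,\lambda,k,\omega,\omega_l,\omega_h$, the initial states $(x,\hth,\xi,\eta)\in\R^5$ for which \eqref{ex2}--\eqref{ues} has a bounded solution on $[0,\infty)$ form a set of Lebesgue measure zero.
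\end{proposition}
\begin{proof}
See Appendix \ref{app:4}.
\end{proof}

The results of \cite{YDK} for static maps are not affected by this example.

\section{Summary, conclusions, and future work}\label{sec:con}

Under the plant assumptions of \cite{BS}, with exact measurements and initial data as in \eqref{init}, practical convergence can be replaced by exact exponential convergence at any fixed excitation frequency. A staircase excitation lets the designer assign the asymptotic rate of the reference without knowing the order of the plant. A sinusoidal excitation works with $nd$ frequencies and slow adaptation. Explicit bounds on $\bar a$ and $t_*$, the numerical conditioning of the estimator, and global search among several maxima remain to be studied.

\begin{thebibliography}{99}\small
\bibitem{KW} M. Krstic and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36, 2000.
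\bibitem{TNM} Y. Tan, D. Nesic, and I. Mareels. On non-local stability properties of extremum seeking control. \emph{Automatica}, 42, 2006.
\bibitem{TNMA} Y. Tan, D. Nesic, I. Mareels, and A. Astolfi. On global extremum seeking in the presence of local extrema. \emph{Automatica}, 45, 2009.
\bibitem{MMB} W. H. Moase, C. Manzie, and M. J. Brear. Newton-like extremum-seeking for the control of thermoacoustic instability. \emph{IEEE Trans. Automat. Control}, 55, 2010.
\bibitem{WCM} L. Wang, S. Chen, and K. Ma. On stability and application of extremum seeking control without steady-state oscillation. \emph{Automatica}, 68, 2016.
\bibitem{AG} K. T. Atta and M. Guay. Comment on ``On stability and application of extremum seeking control without steady-state oscillation''. \emph{Automatica}, 103, 2019.
\bibitem{BS} D. Bhattacharjee and K. Subbarao. Extremum seeking control with attenuated steady-state oscillations. arXiv:2011.02518, 2020.
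\bibitem{HJ} M. Haring and T. A. Johansen. Asymptotic stability of perturbation-based extremum-seeking control for nonlinear plants. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\bibitem{AT} M. Abdelgalil and H. Taha. Lie bracket approximation-based extremum seeking with vanishing input oscillations. arXiv:2002.09101, 2020.
\bibitem{YDK} C. T. Yilmaz, M. Diagne, and M. Krstic. Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300, 2024.
\bibitem{YDKpde} C. T. Yilmaz, M. Diagne, and M. Krstic. Unbiased extremum seeking for PDEs. arXiv:2403.16462, 2024.
\bibitem{JFY} A. Jbara, E. Fridman, and X. Yang. Extremum seeking of static maps in the presence of unknown large time-varying delays. arXiv:2604.04754, 2026.
\bibitem{MM} W. H. Moase and C. Manzie. Fast extremum-seeking for Wiener--Hammerstein plants. \emph{Automatica}, 48, 2012.
\bibitem{PR} J. J. Palacios Roman, M. van Berkel, M. Heemels, and T. van Keulen. Stability analysis of fast extremum seeking control for Wiener systems using online complex curve fitting. Preprint, 2025.
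\bibitem{BI} W. Bamberger and R. Isermann. Adaptive on-line steady-state optimization of slow dynamic processes. \emph{Automatica}, 14, 1978.
\bibitem{GM} C. E. Garcia and M. Morari. Optimal operation of integrated processing systems. Part I: Open-loop on-line optimizing control. \emph{AIChE J.}, 27, 1981.
\bibitem{vK} T. van Keulen, R. van der Weijst, and T. Oomen. Fast extremum seeking using multisine dither and online complex curve fitting. \emph{IFAC-PapersOnLine}, 53, 2020.
\bibitem{GE} W. Gao and S. Engell. Using transient measurements in iterative steady-state optimizing control. \emph{Computer Aided Chemical Engineering}, 38, 2016.
\bibitem{Dia} J. E. Diamessis. A new method for determining the parameters of physical systems. \emph{Proc. IEEE}, 53, 1965.
\bibitem{Sh} D. Shanks. Non-linear transformations of divergent and slowly convergent sequences. \emph{J. Math. and Phys.}, 34, 1955.
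\bibitem{TP} A. R. Teel and D. Popovic. Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming. \emph{Proc. American Control Conference}, 2001.
\bibitem{CSV} A. R. Conn, K. Scheinberg, and L. N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.
\bibitem{Car} T. Carleman. Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes d'\'equations diff\'erentielles non lin\'eaires. \emph{Acta Math.}, 59, 1932.
\end{thebibliography}

\appendix

\section{Estimates common to both schemes}\label{app:common}

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the plant, $\Theta$, $\mu$, and $\omega,k,\lambda,\gamma,p,N$. They do not depend on $t$, $j$, $v$, $a_0$, $a_\infty$ or the initial state. We take $\bar a\le1$ and reduce $\bar a$ and $\Delta$ finitely many times.

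\subsection*{The objective function}

Points of $\Omega$ with $V<V_0$ are interior to $\Omega$. Hence every minimizer of $V$ on $\Omega$ is critical and equals $\ts$. So $W=\sqrt V$ is defined on $\Omega$ and vanishes only at $\ts$. By Assumption \ref{A3} and compactness,
\begin{equation}\label{equiv}
c|\theta-\ts|\le W(\theta)\le C|\theta-\ts|,\qquad
cW(\theta)\le|\nabla J(\theta)|\le CW(\theta)\qquad(\theta\in\Omega).
\end{equation}
Choose $V_1$ with $\max_\Theta V<V_1<V_0$, and put $\Omega'=\Omega\cap\{V\le V_1\}$. Fix $\varrho>0$ such that $\Omega'$ contains the closed $\varrho$-neighborhood of $\Theta\cup\{\ts\}$, and $\Omega$ contains that of $\Omega'$.

\subsection*{The plant and the start-up period}

Whatever the estimator returns, both schemes satisfy, for $0\le t'\le t$,
\begin{equation}\label{slow}
a_0e^{-\lambda t}\le a(t)\le a(t')\le e^{\lambda(t-t'+T)}a(t),\qquad
|\hth(t)-\hth(t')|\le C(1+t-t')\,a(t').
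\end{equation}
On each period the reference is bounded, piecewise continuous, and determined by earlier data. So the solution continues as long as $x$ is bounded. Put $\tilde x=x-l(\hth)$, and note that $|\tilde x(0)|\le CE_0$.

\begin{lemma}\label{lem:track}
Let $\mu\in(0,\sigma)$, and let $\bar a$ and $\Delta$ be small. As long as $\hth$ remains in $\Omega$, the solution exists and
\begin{equation}\label{track}
|\tilde x(t)|\le Ce^{-\mu t}|\tilde x(0)|+C\sup_{0\le t'\le t}e^{-\mu(t-t')}a(t').
\end{equation}
\end{lemma}

\begin{proof}
Choose $\mu'\in(\mu,\sigma)$ and $T_0>0$ with $K_0e^{-\sigma T_0}\le e^{-\mu'T_0}$. Put $e_i=|\tilde x(iT_0)|$ and suppose that $e_i\le r_0$. Let $x^\circ$ start from $x(iT_0)$ with the reference frozen at $\hth(iT_0)$. By Assumption \ref{A2}, $x^\circ$ stays in a fixed compact set. On $[iT_0,(i+1)T_0]$ we have $|\theta-\hth(iT_0)|\le Ca(iT_0)$ by \eqref{slow}. For small $\bar a$, Gronwall's inequality shows that $x$ exists there and that $|x-x^\circ|\le Ca(iT_0)$. Hence
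\[
|\tilde x(t)|\le K_0e_i+Ca(iT_0)\ \text{ on this interval},\qquad
e_{i+1}\le e^{-\mu'T_0}e_i+Ca(iT_0).
\]
For $\Delta\le r_0$ and small $\bar a$, induction gives $e_i\le r_0$ throughout. Iterating the recursion and summing a geometric series of ratio $e^{-(\mu'-\mu)T_0}$ gives \eqref{track}.
\end{proof}

Fix $\delta\in(0,1]$ with $\lambda\delta<\mu$. For scheme-2, where $\lambda<\sigma$, take $\mu\in(\lambda,\sigma)$ and $\delta=1$. Let $t_s$ be the first sampling time with
\[
t_s\ge T+(\mu-\lambda\delta)^{-1}\ln\big(1+|\tilde x(0)|/a_0\big).
\]
For $t\ge t_s-T$ we have $e^{-\mu t}|\tilde x(0)|\le a_0e^{-\lambda\delta t}\le a(t)^\delta$. Also $a(t')\le a(t')^\delta\le Ce^{\lambda\delta(t-t')}a(t)^\delta$ for $t'\le t$. So, as long as $\hth$ remains in $\Omega$, \eqref{track} gives
\begin{equation}\label{small}
|\tilde x(t)|\le Ca(t)^\delta\qquad(t\ge t_s-T).
\end{equation}

Since $\ln(1+z)\le z$, \eqref{slow} gives $|\hth(t)-\hth(0)|\le C(a_0+|\tilde x(0)|)$ on $[0,t_s]$. This is at most $\varrho$ for small $\bar a$ and $\Delta$. Also $a(t_s)\ge a_0e^{-\lambda t_s}\ge ca_0(E_0/a_0)^{1-\nu}$, where $\nu=1+\lambda/(\mu-\lambda\delta)$. Therefore
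\begin{equation}\label{start}
\hth\in\Omega'\ \text{ and }\ W(\hth)\le CE_0\ \text{ on }[0,t_s],\qquad
t_s+\frac{W(\hth(t_s))}{a(t_s)}\le C\Big(\frac{E_0}{a_0}\Big)^{\nu}.
\end{equation}

\subsection*{The estimator}

Derivatives are understood in the sense of distributions on $(0,L)$.

\begin{lemma}\label{lem:fit}
Suppose that $\|Y-Y^\circ\|_{L^2}\le\Gamma\varepsilon$ and $Q(D)Y^\circ=P(D)^{\top}U+\beta$. Here $\beta\in\R$ is arbitrary, $Q(0)=1$, $\deg Q\le n_0$, $\deg P<n_0$, and the coefficients of $Q$ and $P$ are bounded by $\Gamma$. Apply the free-order estimator, or the estimator of order $N\ge n_0$, and put $R=\hat QP-Q\hat P$. Then
\begin{equation}\label{weak}
\big|\langle R(D)^{\top}U+\beta-\hat\beta,\chi\rangle\big|\le C\varepsilon\|\chi\|_{C^{\bar m+n_0}}
\qquad\text{for all }\chi\in C_c^\infty(0,L).
\end{equation}
The constants $C$ and $\bar m$ depend only on $L,d,n_0,\Gamma$ and, for fixed order, on $N$. For fixed order, $\bar m=N$.
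\end{lemma}

\begin{proof}
Use $(Q,P,\beta)$ as a competitor in \eqref{cost}, with $m=n_0$ or $m=N$. If $Y$ is replaced by $Y^\circ$, the bracket in \eqref{res} has zero $m$th derivative, so $\Pi_m$ annihilates it. The competitor therefore has a residual of norm at most $C\varepsilon$ and a cost at most $C\varepsilon^2$.

The minimizer costs no more. So its order $m$ is at most a constant $\bar m$, its coefficients $q_i,b_i$ are bounded by $C$, and $\|\mathcal{E}\|_{L^2}\le C\varepsilon$. Let $\mathcal{E}^\circ$ be its residual with $Y^\circ$ in place of $Y$. The bounds on $m$ and $q_i$ give $\|\mathcal{E}^\circ\|_{L^2}\le C\varepsilon$. Since $Q(0)=\hat Q(0)=1$,
\[
Q(D)D^m\mathcal{E}^\circ=Q(D)\big[\hat Q(D)Y^\circ-\hat P(D)^{\top}U-\hat\beta\big]=R(D)^{\top}U+\beta-\hat\beta .
\]
Pairing with $\chi$ and moving the derivatives onto $\chi$ proves \eqref{weak}.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{app:1}

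We first show that a short transient determines the steady state to every order. The proof uses the linearization of Carleman \cite{Car}.

\begin{proposition}\label{prop:ss}
Fix $L,\Gamma>0$ and an integer $K\ge2$. Suppose that on an interval of length $L$ the reference is a constant $\theta\in\Omega$, and that
\[
|x-l(\theta)|\le r\le1,\qquad r^K\le\Gamma\varepsilon,\qquad |v|\le\varepsilon .
\]
Then the free-order estimator with $Y=y_m$ and $U=0$ gives $|\hat\beta-J(\theta)|\le C\varepsilon$, where $C$ depends only on the plant, $\Omega,L,\Gamma$ and $K$.
\end{proposition}

\begin{proof}
Shift the interval to $[0,L]$. Let $X\in\R^{n_0}$ list the monomials of degrees $1,\dots,K-1$ in the components of $x-l(\theta)$. Since $F(l(\theta),\theta)=0$, Taylor expansion of $F$ and $h$ gives, uniformly in $\theta\in\Omega$,
\[
\dot X=\mathcal{A}(\theta)X+O(r^K),\qquad y=J(\theta)+\mathcal{H}(\theta)X+O(r^K),
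\]
with $\mathcal{A}$ and $\mathcal{H}$ continuous in $\theta$.

When the monomials are ordered by degree, $\mathcal{A}$ is block triangular. Its $i$th diagonal block describes the action of $A=\partial_xF(l(\theta),\theta)$ on homogeneous polynomials of degree $i$. Triangularizing $A$ shows that the eigenvalues of this block are sums of $i$ eigenvalues of $A$, with repetition. The matrix $A$ is Hurwitz, since differentiating the flow in Assumption \ref{A2} gives $|e^{At}|\le K_0e^{-\sigma t}$. Hence $\mathcal{A}(\theta)$ is invertible, and
\[
Q(s)=\det(sI-\mathcal{A})/\det(-\mathcal{A})
\]
satisfies $Q(0)=1$ and has coefficients bounded on $\Omega$.

Put $Y^\circ(t)=J(\theta)+\mathcal{H}e^{\mathcal{A}t}X(0)$. Variation of constants gives $|Y-Y^\circ|\le Cr^K+\varepsilon\le C\varepsilon$. The Cayley--Hamilton theorem gives $Q(D)Y^\circ=J(\theta)$. Now apply Lemma \ref{lem:fit} with $P=0$, $\beta=J(\theta)$, and a fixed test function of integral one.
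\end{proof}

\emph{Accuracy of the quadratic model.} Let $t_j\ge t_s$, and assume inductively that $\hth_0,\dots,\hth_j\in\Omega'$. This holds at $t_j=t_s$ by \eqref{start}. On $[t_j,t_{j+1})$ the reference lies in $\Omega$, and \eqref{small} gives $|x-l(\theta)|\le Ca_j^\delta\le1$. Proposition \ref{prop:ss}, with $L=T/S$, a fixed $K\ge3/\delta$ and $\varepsilon=a_j^3$, yields
\[
|\hat\beta_i-J(\hth_j+a_jp_i)|\le Ca_j^3\qquad(i=1,\dots,S).
\]
So the interpolating quadratic and the second-order Taylor polynomial of $w\mapsto J(\hth_j+w)$ differ by $O(a_j^3)$ at the points $a_jp_i$. As a polynomial in $w/a_j$, their difference therefore has coefficients $O(a_j^3)$. Thus
\begin{equation}\label{model}
|g_j-\nabla J(\hth_j)|\le Ca_j^2,\qquad |H_j-\nabla^2J(\hth_j)|\le Ca_j .
\end{equation}
In particular, $|H_j|\le\Lambda$ for a constant $\Lambda>0$. By \eqref{equiv}, \eqref{model} and Assumption \ref{A3}, for small $\bar a$,
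\begin{equation}\label{near}
|g_j|\le\Lambda ka_j\quad\Longrightarrow\quad|\hth_j-\ts|\le Ca_j\ \text{ and }\ H_j\preceq-cI .
\end{equation}

\emph{Boundary steps.} Suppose that $|w_j|=ka_j$. If $|g_j|>\Lambda ka_j$, comparison with $w=ka_jg_j/|g_j|$ gives $M_j(w_j)\ge ka_j|g_j|/2$. Otherwise \eqref{near} applies. Optimality along the segment from $0$ to $w_j$ gives $\nabla M_j(w_j)^{\top}w_j\ge0$, and so
\[
M_j(w_j)=\nabla M_j(w_j)^{\top}w_j-\tfrac12w_j^{\top}H_jw_j\ge ca_j^2 .
\]
In both cases $M_j(w_j)\ge ca_j(|g_j|+a_j)$. By \eqref{model}, Taylor's theorem and \eqref{equiv}, for small $\bar a$,
\[
V(\hth_j)-V(\hth_{j+1})\ge M_j(w_j)-Ca_j^3\ge ca_j\big(W(\hth_j)+a_j\big).
\]
We have $\hth_{j+1}\in\Omega$ once $k\bar a\le\varrho$. Since $V$ has decreased, $\hth_{j+1}\in\Omega'$. Dividing by $W(\hth_j)+W(\hth_{j+1})\le2W(\hth_j)$ gives
\begin{equation}\label{descent}
W(\hth_{j+1})\le W(\hth_j)-ca_j .
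\end{equation}

\emph{Interior steps.} Suppose that $|w_j|<ka_j$. Then $g_j+H_jw_j=0$, so \eqref{near} applies. Hence $|\hth_{j+1}-\ts|\le Ca_j\le\varrho$ and $\hth_{j+1}\in\Omega'$. This completes the induction, so the solution exists for all time by Lemma \ref{lem:track}. By \eqref{model} and Taylor's theorem, $\nabla J(\hth_{j+1})=g_j+H_jw_j+O(a_j^2)=O(a_j^2)$. Since $a_j\le e^{\lambda T}a_{j+1}$, \eqref{equiv} gives
\begin{equation}\label{quad}
|\hth_{j+1}-\ts|\le Ca_{j+1}^2 .
\end{equation}
The constant is the same for all interior steps. Now \eqref{model} at index $j+1$ gives $|g_{j+1}|\le Ca_{j+1}^2$, and \eqref{near} gives $H_{j+1}\preceq-cI$. The unique unconstrained maximizer of $M_{j+1}$ thus has norm at most $Ca_{j+1}^2<ka_{j+1}$ for small $\bar a$. So every step after an interior step is interior.

\emph{Conclusion.} The amplitude is constant during boundary steps. By \eqref{descent}, the first interior step with $t_j\ge t_s$ comes after at most $CW(\hth(t_s))/a(t_s)$ such steps. Call its index $j_0$ and put $t_*=t_{j_0+1}$. By \eqref{start}, $t_*\le C(E_0/a_0)^\nu$. All steps from $j_0$ on are interior, so \eqref{law1}, \eqref{quad} and \eqref{ref} give \eqref{T1b}.

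By \eqref{start}, \eqref{descent} and \eqref{quad}, $|\hth-\ts|\le CE_0$ at all times. Also, the supremum in \eqref{track} is at most $a_\infty+a_0e^{-\min\{\lambda,\mu\}(t-t_*)_+}$. Since $E\le|\tilde x|+C|\hth-\ts|+a$, these bounds and \eqref{T1b} give \eqref{T1a}. \qed

\section{Proof of Theorem \ref{th2}}\label{app:2}

\emph{Choice of $\kappa$.} For a distribution $Z$ on $(0,2\pi)$, let $\|Z\|_*$ be the supremum of $|\langle Z,\chi\rangle|$ over test functions with $\|\chi\|_{C^{2N+1}}\le1$. Let $R$ have degree at most $2N-1$, and let $|R|$ be the norm of its coefficient vector. If $R\ne0$, then $R(D)^{\top}p$ is nonzero and has zero mean, so its derivative is nonzero. Hence $R\mapsto\|DR(D)^{\top}p\|_*$ is a norm on a finite-dimensional space.

Integration by parts gives $\|DR(D)^{\top}(U-p)\|_*\le C|R|\,\|U-p\|_\infty$, with $C$ depending only on $N$ and $d$. So there are $c_p,\epsilon_p>0$, depending only on $p$ and $N$, such that
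\begin{equation}\label{pe}
\|U-p\|_\infty\le\epsilon_p\quad\Longrightarrow\quad\|DR(D)^{\top}U\|_*\ge c_p|R|\quad\text{for all such }R .
\end{equation}
By \eqref{law2}, the signal $U=(\theta-\hth_j)/a_j$ satisfies
\[
|U(t)-p(\omega t)|\le kTe^{\lambda T}+(e^{\lambda T}-1)\|p\|_\infty\qquad(t_{j-1}\le t\le t_j).
\]
Since $kT,\lambda T\le2\pi\kappa$, we can fix $\kappa=\kappa(p,N)$ so that the right side is at most $\epsilon_p$.

\emph{Accuracy of the gradient.} Let $t_j\ge t_s$, and assume inductively that $\hth\in\Omega'$ on $[0,t_j]$. On $[t_{j-1},t_j]$, both $U$ and $X=(x-l(\hth_j))/a_j$ are bounded by a constant, by \eqref{slow} and \eqref{small} with $\delta=1$. Let $A=\partial_xF$, $B=\partial_\theta F$ and $h_x=\partial_xh$, evaluated at $(l(\hth_j),\hth_j)$. Taylor's theorem and the bound on $v$ give
\[
\dot X=AX+BU+O(a_j),\qquad Y=\beta+h_xX+O(a_j),\qquad\beta=J(\hth_j)/a_j .
\]
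Let $X^\circ$ solve $\dot X^\circ=AX^\circ+BU$ with $X^\circ(t_{j-1})=X(t_{j-1})$, and put $Y^\circ=\beta+h_xX^\circ$. Then $|Y-Y^\circ|\le Ca_j$. Applying $h_x\operatorname{adj}(DI-A)$ to $(DI-A)X^\circ=BU$ gives $Q(D)Y^\circ=P(D)^{\top}U+\beta$, where
\[
Q(s)=\frac{\det(sI-A)}{\det(-A)},\qquad
P(s)^{\top}=\frac{h_x\operatorname{adj}(sI-A)B}{\det(-A)} .
\]
The coefficients are bounded on $\Omega$, because $A$ is Hurwitz and continuous there. Differentiating $F(l(\theta),\theta)=0$ shows that $P(0)^{\top}=-h_xA^{-1}B=\nabla J(\hth_j)^{\top}$.

Apply Lemma \ref{lem:fit} with $n_0=n$ and $\varepsilon=a_j$. The polynomial $R=\hat QP-Q\hat P$ has degree at most $N+n-1\le2N-1$. Use $\dot\chi$ as the test function in \eqref{weak}, which removes the constant $\beta-\hat\beta$. In the variable $\tau=\omega(t-t_{j-1})$ this gives $\|DR_\omega(D)^{\top}U\|_*\le Ca_j$, where $R_\omega(s)=R(\omega s)$. By \eqref{pe}, $|R_\omega|\le Ca_j$. Since $R_\omega(0)=P(0)-b_0$,
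\begin{equation}\label{grad}
|g_j-\nabla J(\hth_j)|\le Ca_j .
\end{equation}

\emph{Convergence.} For small $\bar a$, $\hth$ stays in $\Omega$ on $[t_j,t_{j+1}]$. On this interval put $G=\nabla J(\hth)/a_j$ and $z=W(\hth)/a$. By \eqref{grad}, \eqref{slow} and \eqref{equiv},
\begin{equation}\label{zeta}
|\zeta_j-G|\le C_1,\qquad cz\le|G|\le Cz ,
\end{equation}
for a constant $C_1$. Suppose that $|G|\ge2C_1+2$. Then $1\le|G|/2\le|\zeta_j|\le3|G|/2$ and $G^{\top}\zeta_j\ge|G|^2/2$. Hence $G^{\top}\zeta_j/(1+|\zeta_j|)\ge|G|/6$, and \eqref{law2} gives $\dot V\le-ka|\nabla J(\hth)|/6$. By \eqref{equiv}, there is a constant $c_1>0$ with
\[
\dot W\le-2c_1a,\qquad
\dot z=\frac{\dot W}{a}-z\,\frac{\dot a}{a}\le-2c_1+\lambda ze^{-\gamma cz}.
\]
The last term tends to zero as $z\to\infty$. So there is a constant $\bar z$ such that
\begin{equation}\label{drift}
z\ge\bar z\quad\Longrightarrow\quad\dot W<0\ \text{ and }\ \dot z\le-c_1 .
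\end{equation}
Thus $W$ decreases whenever $W\ge\bar za_0$, and $W(\hth(t))\le\max\{W(\hth(t_s)),\bar za_0\}$ on $[t_s,t_{j+1}]$. For $\bar z\bar a\le\sqrt{V_1}$, this keeps $\hth$ in $\Omega'$ and completes the induction. By \eqref{start} and Lemma \ref{lem:track}, the solution exists for all time and $E\le CE_0$.

By \eqref{drift}, $z(t)\le\bar z$ for all $t\ge t_*:=t_s+z(t_s)/c_1$. By \eqref{start}, $t_*\le C(E_0/a_0)^\nu$. From $t_*$ on, \eqref{zeta} bounds the current value of $|\zeta_j|$ by a constant $C_2$. With $\lambda_0=\lambda e^{-\gamma C_2}$, the law \eqref{law2} gives $a(t)\le a_\infty+a_0e^{-\lambda_0(t-t_*)}$. Finally, $z\le\bar z$ and \eqref{small} give $E\le Ca$ for $t\ge t_*$. This proves \eqref{T2}. \qed

\section{Proof of Theorem \ref{th3}}\label{app:3}

After rescaling by $\omega$, there is $R\ne0$ of degree at most $2n-1$ with $R(D)^{\top}p(\omega\,\cdot)\equiv0$. Differentiation is injective on zero-mean trigonometric polynomials. So we may divide $R$ by a power of $s$ and assume that $R(0)\ne0$.

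Take $Q_1=(s+1)^n$ and $Q_2=(s+2)^n$. On pairs of $\R^d$-valued polynomials of degree less than $n$, the map $(P_1,P_2)\mapsto P_1Q_2-P_2Q_1$ is injective, because $Q_1$ and $Q_2$ are coprime. By counting dimensions, we can solve
\begin{equation}\label{bez}
P_1Q_2-P_2Q_1=R .
\end{equation}
Let plant $i$ be the realization in observable canonical form of
\[
Q_i(D)y_i=P_i(D)^{\top}\theta-\epsilon|\theta|^2,\qquad\epsilon>0 .
\]
It has order $n$ and a constant Hurwitz state matrix, and $J_i(\theta)=(P_i(0)^{\top}\theta-\epsilon|\theta|^2)/Q_i(0)$ with $Q_i(0)>0$. So Assumptions \ref{A1}--\ref{A3} hold, and
\[
\nabla J_1(0)-\nabla J_2(0)=\frac{R(0)}{Q_1(0)Q_2(0)}\ne0 .
\]
The periodic response to $\theta=ap(\omega t)$ is $y_i=a\phi_i+\epsilon a^2\psi_i$, where $\phi_i$ and $\psi_i$ are periodic and independent of $a$ and $\epsilon$. By \eqref{bez}, the Hurwitz operator $Q_1(D)Q_2(D)$ annihilates $\phi_1-\phi_2$. Hence $\phi_1=\phi_2$, and it suffices to choose $\epsilon$ with $\epsilon\|\psi_1-\psi_2\|_\infty\le1$.

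If $d=1$, then $n\ge2$, since $p$ has at least one frequency and fewer than $n$. Take $P_1=s$ and $Q_1=(s+1)^n$. These are coprime, so the same dimension count gives polynomials $Q_3,P_3$ of degree less than $n$ with $sQ_3-P_3Q_1=R$. Put $Q_2=Q_1+\epsilon'Q_3$ and $P_2=s+\epsilon'P_3$, with $\epsilon'>0$ so small that the monic polynomial $Q_2$ is Hurwitz. Then \eqref{bez} holds with $\epsilon'R$ in place of $R$. The construction above applies, and now $J_1'(0)=0$. \qed

\section{Proof of Proposition \ref{prop:ues}}\label{app:4}

Fix $M>0$. Let $\mathcal{B}$ be the closed set of initial states whose solutions have norm at most $M$ for all $t\ge0$, and let $\mathcal{B}(t)$ be its image at time $t$. The vector field has constant divergence $-\varkappa$, where $\varkappa=2+\omega_l+\omega_h$. So $\operatorname{vol}\mathcal{B}=e^{\varkappa t}\operatorname{vol}\mathcal{B}(t)$.

Put $\tau_j=(2\pi j+\pi/2)/\omega$. For $0<L\le\pi/(3\omega)$ we have $\sin\omega t\ge1/2$ on $[\tau_j,\tau_j+L]$. Take two solutions from $\mathcal{B}$ whose states at $\tau_j$ differ only in $\xi$. In this proof a tilde denotes their difference, ordered so that $\tilde\xi(\tau_j)>0$. The excitation cancels in the difference.

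While $\tilde\xi>0$ on this interval, $\tilde\theta$ increases from zero, so $\tilde x_1$ is nonnegative and nondecreasing. Variation of constants then gives
\[
|\tilde x_2|\le L\tilde x_1,\qquad
|\tilde y-\tilde x_1|\le(1+2M)L\tilde x_1,\qquad
|\tilde\eta|\le\omega_hL\big(1+(1+2M)L\big)\tilde x_1 .
\]
Fix $L$, independently of $j$, so small that these bounds imply $\tilde y-\tilde\eta\ge\tilde x_1/2$. Then
\[
\dot{\tilde\xi}\ge-\omega_l\tilde\xi+\frac{\omega_l}{2a(\tau_j)}\,\tilde x_1 ,
\]
so $\tilde\xi$ stays positive on the whole interval.

Put $\Gamma_j=\big(k\omega_l/(2a(\tau_j))\big)^{1/3}$ and $w=\tilde x_1+\tilde\theta/\Gamma_j+k\tilde\xi/\Gamma_j^2$. The last inequality, with $\dot{\tilde x}_1=-\tilde x_1+\tilde\theta$ and $\dot{\tilde\theta}=k\tilde\xi$, gives $\dot w\ge(\Gamma_j-1-\omega_l)w$. For large $j$ we have $\Gamma_j\ge1$ and hence $w\le2M(2+k)$. It follows that $\tilde\xi(\tau_j)\le C_M\Gamma_j^2e^{-\Gamma_jL}$, with $C_M$ independent of $j$ and of the two solutions.

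So every line parallel to the $\xi$-axis meets $\mathcal{B}(\tau_j)$ in a set of at most this diameter. By Fubini's theorem,
\[
\operatorname{vol}\mathcal{B}\le(2M)^4C_M\,e^{\varkappa\tau_j}\,\Gamma_j^2e^{-\Gamma_jL}.
\]
Since $\Gamma_j$ is a positive multiple of $e^{\lambda\tau_j/3}$, the right side tends to zero. Taking the union over integer $M$ completes the proof. \qed

\end{document}
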